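# ONE SQUARE GOVERNS LONG-TIME GRADIENT STARVATION IN TWO-LAYER LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-layer linear network trained by logistic gradient flow, a perfectly reliable cue permanently reduces the response to a weak feature, whereas an unreliable cue vanishes from the limiting predictor direction. These are the central claims of the main theorem of *Weak Learning Failure Alone Is Not Gradient Starvation*. We give a short, self-contained proof of the whole theorem. Completing one square shows that the training margin stays within an additive constant of the largest margin allowed by the current parameter norm. This bound replaces both the explicit solution of the flow and the imported maximum-margin theorem in the original proof. It also proves that paper's transience conjecture: at cue reliability $0<r<1$, the weak-response difference converges to $\frac12\log(4r(1-r))$.

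## 1 INTRODUCTION

Two networks start from the same weights and learn the same labels. One sees a useful feature together with an easy cue, and the other sees the feature alone. The first may learn the feature more slowly. Does it ever catch up?

Anonymous (2026, Theorem 2), which we call the *source paper*, studies this question for a noiseless two-layer linear model. If a cue of strength $\rho$ is always correct, the ratio of the two weak responses tends to $1/(1+\rho^2)$. If the cue is sometimes wrong, the predictor turns toward the weak feature. A third part treats convex problems with a finite optimum. The first part is proved by solving the flow after a time change and inverting an exponential integral. The second is deduced from the layer-alignment theory of Ji & Telgarsky (2019), which carries most of the difficulty.

This note makes two contributions. First, it derives both of these parts from one elementary lemma, and proves the third by a standard convexity argument. No result about implicit bias, and no lemma of the source paper, is assumed. Second, it uses the same lemma to prove the source paper's Conjecture 1 and to find the exact limiting difference between the runs.

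## 2 RELATED WORK

**Maximum margins in linear networks.** We know of three earlier routes to the unreliable-cue statement.

- Ji & Telgarsky (2019) prove that the layers become approximately rank one and that their singular vectors align. They then control the component orthogonal to the maximum-margin direction. Their theorem is stated for almost all data, so the source paper must also check that its proof covers the data at hand.
- Lyu & Li (2020) show that limit directions of homogeneous networks are Karush–Kuhn–Tucker (KKT) points of a margin problem. For fully connected linear networks, a further argument gives global optimality (Vardi et al., 2022).
- Ji & Telgarsky (2020) establish directional convergence and gradient alignment using o-minimal geometry, and then identify the limit. Yun et al. (2021) give another derivation of the last step.

All three routes cover arbitrary depth. Our argument is specific to depth two, and needs no singular vectors, KKT conditions, or prior convergence of directions.

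**Comparing loss decrease with norm growth.** The idea of bounding a margin through this comparison comes from work on boosting and single-layer predictors (Telgarsky, 2013; Gunasekar et al., 2018), and it also underlies the smoothed margin of Lyu & Li (2020). These are the closest precedents for our lemma. Nacson et al. (2019) obtain margin rates for linear networks under convergence assumptions on the trajectory. What we add is the observation that, with two layers, the comparison gives the optimal constant directly when it is made against *half the squared parameter norm*. We have not found this argument in earlier work. The conserved difference of squared layer norms, which we rederive, is known from Arora et al. (2018) and Du et al. (2018).

**Gradient starvation and unreliable cues.** Tachet des Combes et al. (2018) named gradient starvation and solved balanced single-input logistic dynamics with an exponential integral. Pezeshki et al. (2021) developed the phenomenon in a linearized model. From the source paper we keep two observations: one mode of the single-input flow grows, and the first layer is frozen orthogonally to the input. For single-layer predictors, Soudry et al. (2018) describe the residual around the maximum-margin direction, and Nagarajan et al. (2021) study the same unreliable-cue data. The log-odds cue response and the factor $4r(1-r)$ also appear in the gradient calculations of Qiu et al. (2024).

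## 3 COMPARING TWO TRAINING RUNS

### 3.1 Model and data

The network is $f(x)=c^\top Bx$, with $c\in\mathbb R^n$ and $B=[\,b_s\ \ b_w\,]\in\mathbb R^{n\times2}$. This is also the source paper's noiseless zero-lag RNN, whose hidden state is zero until the last input arrives. The end-to-end predictor is $w=B^\top c=(M_s,M_w)$, where $M_s$ is the cue response and $M_w$ is the weak response.

A run has label-signed inputs $\chi_i$ with positive weights $p_i$ summing to one. Fix $\rho>0$ and put $\kappa^2=1+\rho^2$.

- The cue-free run $\mathrm W$ has the single input $e_w=(0,1)$.
- The informative-cue run $\mathrm B$ has $\chi_+=(\rho,1)$ with weight $r$ and $\chi_-=(-\rho,1)$ with weight $1-r$. The second input is omitted when $r=1$.

The loss and the training margin are

$$L=\sum_i p_i\ell_i,\qquad \ell_i=\log\big(1+e^{-\langle w,\chi_i\rangle}\big),\qquad m=\min_i\langle w,\chi_i\rangle .$$

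Both runs start at $\theta_0=(c_0,B_0)$. With $\sigma(z)=(1+e^{-z})^{-1}$, gradient flow is

$$\dot c=Bg,\qquad \dot B=cg^\top,\qquad g=\sum_i p_i\,\sigma(-\langle w,\chi_i\rangle)\,\chi_i. \tag{1}$$

Solutions exist for all time because $\int_0^t\|\dot\theta\|\le\sqrt{tL(0)}$.

### 3.2 Measuring the deficit

For a continuous response $M$, write $M^X(t)=M(\theta_X(t))$ in run $X$. In the two-layer model, $M=M_w$. Set $\Delta=M^{\mathrm B}-M^{\mathrm W}$ and

$$\tau(\beta)=\inf\{t\ge0:M^{\mathrm W}(t)\ge\beta\},\qquad a(H)=\frac{-\int_0^H\Delta\,dt}{\int_0^H\max\{M^{\mathrm W},0\}\,dt}.$$

**Definition 1** (Suppression condition; Anonymous, 2026). For a target $\beta>\max\{0,M(\theta_0)\}$ and a budget $H$, the condition $\mathrm{MS}_{\epsilon,\alpha}(\mathrm B\mid\mathrm W)$ means

$$\tau(\beta)\le H,\qquad \Delta(\tau(\beta))\le-\epsilon M^{\mathrm W}(\tau(\beta)),\qquad a(H)\ge\alpha .$$

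## 4 HOW ONE SQUARE CONTROLS BOTH CUES

This section explains the argument. Appendix A contains the formal statements and complete proofs.

### 4.1 The norm grows only as the loss falls

Let $Q=\frac12(\|c\|^2+\|B\|_F^2)$, and let $\gamma$ be the maximum margin of a unit linear predictor. No network has margin above $\gamma Q$. Along the flow,

$$-\dot L-\|g\|\,\dot Q=\big\|\dot c-\|g\|\,c\big\|^2\ge0 .$$

For small loss, $\|g\|$ is at least about $\gamma L$, so $\log(1/L)$ grows essentially at least as fast as $\gamma Q$. Since $\log(1/L)$ tracks the margin, the margin falls short of $\gamma Q$ by at most a constant (Lemma 1).

### 4.2 What the bound says about each cue

With a reliable cue, the lemma reduces the margin equation to $\frac{d}{dt}(e^m/m)\to2\gamma$. This gives both the growth law and the target-crossing time.

With an unreliable cue, $\gamma=1$ and $m=M_w-\rho|M_s|$. Hence $\rho|M_s|\le Q-m$, and the lemma says that the cue response is bounded. The limiting direction follows as soon as the loss tends to zero.

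## 5 DISCUSSION AND CONCLUSION

The largest simplification is in the unreliable-cue case, where one monotone function replaces a general implicit-bias theorem and gives a stronger conclusion. In the reliable-cue case, it removes the time change, the closed-form solution, and the exponential integral. The convex case was already routine and is included for completeness.

The bound also separates the two kinds of cue. A reliable cue causes a deficit of order $\log t$, while an unreliable cue causes only a bounded deficit. For $r=0.9$ and $t=10^9$, dropping the $o(1)$ terms in our formulas gives a response ratio of about $0.979$, and the source paper's Table 3 reports $0.98$. We make no claim about deeper networks or discrete updates.

## AI USE STATEMENT

An AI system developed the proofs and wrote this note. No experiments or machine verification were performed.

## A MATHEMATICAL STATEMENTS AND PROOFS

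Limits are taken as $t\to\infty$ unless stated otherwise, and $x\sim y$ means $x/y\to1$.

### A.1 Long-time behavior

**Theorem 1** (Long-time responses; Theorem 2 of Anonymous, 2026).

**(a) Reliable cue.** Let $r=1$, $c_0+B_0e_w\ne0$, and $c_0+B_0\chi_+/\kappa\ne0$. Put $\kappa_{\mathrm B}=\kappa$, $\kappa_{\mathrm W}=1$, and $\eta=\rho^2/(1+\rho^2)$. Then

$$m_X(t)=\log t+\log\log t+\log(2\kappa_X)+o(1).$$

The responses satisfy $M_w^{\mathrm W}=m_{\mathrm W}$ and $M_w^{\mathrm B}=m_{\mathrm B}/\kappa^2+\langle c,e_0\rangle$, where $e_0$ is a fixed vector and $\|c\|=O(\sqrt{\log t})$. Moreover,

$$\frac{M_w^{\mathrm B}}{M_w^{\mathrm W}}\to\frac1{1+\rho^2},\qquad \Delta\sim-\eta\log t,\qquad \lim_{H\to\infty}a(H)=\eta .$$

Run $\mathrm W$ reaches every target $\beta>\max\{0,M(\theta_0)\}$, and

$$\log\tau(\beta)=\beta-\log\beta-\log2+o(1)\qquad(\beta\to\infty).$$

For all $0<\epsilon,\alpha<\eta$, there are $\beta_0,H_0$ such that $\mathrm{MS}_{\epsilon,\alpha}(\mathrm B\mid\mathrm W)$ holds whenever $\beta\ge\beta_0$ and $H\ge\max\{\tau(\beta),H_0\}$.

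**(b) Unreliable cue.** Let $0<r<1$, and suppose that the loss of run $\mathrm B$ is below $\log2$ at some time. Then in that run $w/\|w\|\to(0,1)$ and $M_s/M_w\to0$.

**(c) Models linear in their parameters.** Suppose that each run follows the gradient flow of a convex logistic risk $R_X=L_X+\frac\lambda2\|\theta\|^2$, with $\lambda\ge0$, that has bounded sublevel sets and a unique minimizer $\theta_X^\star$. Then $\Delta\to M(\theta_{\mathrm B}^\star)-M(\theta_{\mathrm W}^\star)$. If $M(\theta_{\mathrm W}^\star)>\beta$, then $\tau(\beta)<\infty$. If $M(\theta_{\mathrm W}^\star)<\beta$, then $M^{\mathrm W}(t)<\beta$ for all large $t$, with no assertion about earlier times.

The next statement goes beyond the source theorem and implies its Conjecture 1.

**Corollary 1** (Transience). Under the assumptions of (b), if $c_0+B_0e_w\neq0$, then

$$M_s^{\mathrm B}\to\frac1{2\rho}\log\frac r{1-r},\qquad \Delta\to\frac12\log\big(4r(1-r)\big).$$

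In particular, $M_w^{\mathrm B}/M_w^{\mathrm W}\to1$ and $a(H)\to0$. For each fixed $\alpha>0$, the suppression condition therefore fails at all sufficiently large budgets.

### A.2 The margin follows the squared norm

**Lemma 1** (Bounded margin gap). Suppose $\gamma=\max_{\|e\|=1}\min_i\langle e,\chi_i\rangle>0$, and let $Q=\frac12(\|c\|^2+\|B\|_F^2)$. Along any solution of (1), $Q-\|c\|^2$ is constant, and there is a constant $C$ such that

$$m\le\gamma\|w\|\le\gamma Q\le m+C\qquad\text{for all }t\ge0. \tag{2}$$

*Proof.* The first two inequalities follow from the definition of $\gamma$ and from $\|w\|\le\|c\|\|B\|_F\le Q$. By (1), $\dot Q=2\langle c,Bg\rangle=2\langle c,\dot c\rangle$. Thus $Q-\|c\|^2$ is constant, and

$$-\dot L=\|\dot c\|^2+\|g\|^2\|c\|^2\ \ge\ 2\|g\|\langle c,\dot c\rangle=\|g\|\,\dot Q. \tag{3}$$

Put $E=L/\min_ip_i$, so that every $\ell_i\le E$. Since $e^x\ge1+x$,

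$$\sigma(-\langle w,\chi_i\rangle)=1-e^{-\ell_i}\ge\frac{\ell_i}{1+\ell_i}\ge\frac{\ell_i}{1+E}.$$

Taking the inner product of $g$ with a unit vector that attains $\gamma$ gives

$$\|g\|\ge\frac{\gamma L}{1+E}. \tag{4}$$

Because $-\dot L\ge0$, (3) and (4) yield

$$\gamma\dot Q\le-(1+E)\frac{\dot L}{L}=-\frac{d}{dt}(\log E+E).$$

So $V=\gamma Q+\log E+E$ is nonincreasing. Finally, $e^{-m}=\max_i(e^{\ell_i}-1)\le e^E-1\le Ee^E$. Taking logarithms gives $\gamma Q-m\le V\le V(0)$. ∎

### A.3 Proof of Theorem 1

**(a)** Each run has a single input $\chi$, so $\gamma=\|\chi\|=\kappa_X$. Put $u=B\chi/\gamma$. By (1), $B$ is constant on $\chi^\perp$, and

$$\dot c=\gamma\sigma(-m)u,\qquad \dot u=\gamma\sigma(-m)c,\qquad \dot m=\gamma^2\sigma(-m)\big(\|c\|^2+\|u\|^2\big).$$

The first two equations show that $\|c+u\|$ is nondecreasing. The third then gives $\frac{d}{dt}(m+e^m)\ge\frac12\gamma^2\|c_0+u_0\|^2>0$, so $m$ increases to infinity.

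Since $B$ is constant on $\chi^\perp$, the sum $\|c\|^2+\|u\|^2$ differs from $2Q$ by a constant. By Lemma 1 it equals $2m/\gamma+O(1)$. Hence $\dot m\sim2\gamma me^{-m}$, and

$$\frac{d}{dt}\frac{e^m}{m}=\frac{(m-1)e^m}{m^2}\,\dot m\to2\gamma,\qquad\text{so}\qquad m-\log m=\log(2\gamma t)+o(1). \tag{5}$$

Thus $m\sim\log t$, and substituting $\log m=\log\log t+o(1)$ in (5) gives the margin expansion. Lemma 1 also gives $\|c\|^2=m/\gamma+O(1)=O(\log t)$.

In run $\mathrm W$ we have $M_w=m$. Every target is therefore reached, and $\tau(\beta)\to\infty$ as $\beta\to\infty$. Evaluating (5) at $t=\tau(\beta)$, where $m=\beta$, gives the formula for $\log\tau(\beta)$.

In run $\mathrm B$, the vector $e_w-\chi_+/\kappa^2$ is orthogonal to $\chi_+$. So $e_0=B(e_w-\chi_+/\kappa^2)$ is constant, and

$$M_w^{\mathrm B}=m_{\mathrm B}/\kappa^2+\langle c,e_0\rangle\sim\kappa^{-2}\log t .$$

This gives the response ratio and $-\Delta\sim\eta M^{\mathrm W}\sim\eta\log t$. Integrating gives $a(H)\to\eta>\alpha$. Evaluating at $\tau(\beta)$ gives $\Delta/M^{\mathrm W}\to-\eta<-\epsilon$ as $\beta\to\infty$. These two limits supply $H_0$ and $\beta_0$.

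**(b)** Here $m=M_w-\rho|M_s|$, so $\gamma=1$. By Lemma 1,

$$\rho|M_s|=M_w-m\le\|w\|-m\le C. \tag{6}$$

It remains to show $L\to0$. Then $M_w\ge m\to\infty$, and (6) gives both conclusions.

Let $L(t_0)<\log2$. The loss is nonincreasing in time, continuous in $w$, and equal to $\log 2$ at $w=0$. So $\|w\|$ is bounded away from zero for $t\ge t_0$. The same holds for $\|c\|$, because Lemma 1 gives

$$\|w\|^2\le\|c\|^2\|B\|_F^2=\|c\|^2\big(\|c\|^2+\text{const}\big).$$

If $L$ had a positive limit, (4) would also keep $\|g\|$ away from zero. Then $-\dot L\ge\|g\|^2\|c\|^2$ would eventually make $L$ negative. Hence $L\to0$.

**(c)** In either run, convexity gives

$$\frac{d}{dt}\,\tfrac12\|\theta-\theta^\star\|^2=-\langle\nabla R(\theta),\theta-\theta^\star\rangle\le-\big(R(\theta)-R(\theta^\star)\big)\le0 .$$

So $\theta$ is bounded, and the nonincreasing function $R(\theta(t))-R(\theta^\star)$ is integrable and hence tends to zero. Every limit point of $\theta$ is then a minimizer, so $\theta\to\theta^\star$. All three assertions follow from the continuity of $M$. ∎

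### A.4 Proof of Corollary 1

Work in run $\mathrm B$ and write $(s,\mu)=(M_s,M_w)$. The proof of (b) shows that $s$ is bounded and $\mu\to\infty$. Since $m\le\mu\le Q\le m+C$,

$$\|b_s\|^2+\|c-b_w\|^2=2(Q-\mu)\le2C .$$

Lemma 1 gives $\|c\|^2=\mu+O(1)$. It follows that

$$\|b_w\|^2=2Q-\|c\|^2-\|b_s\|^2=\mu+O(1),\qquad \langle b_s,b_w\rangle=s+\langle b_s,b_w-c\rangle=O(1).$$

By (1),

$$\dot w=\big(\|c\|^2I+B^\top B\big)g=\big(\operatorname{diag}(\mu,2\mu)+O(1)\big)g .$$

Set $k=2\sqrt{r(1-r)}$, $s^\star=\frac1{2\rho}\log\frac r{1-r}$, and

$$\varphi(s)=re^{-\rho s}+(1-r)e^{\rho s}=k\cosh\big(\rho(s-s^\star)\big).$$

Because $s$ is bounded and $\mu\to\infty$, we have $g=e^{-\mu}\big[(-\varphi'(s),\varphi(s))+o(1)\big]$. Therefore

$$\dot s=\mu e^{-\mu}\big(-\varphi'(s)+o(1)\big),\qquad \dot\mu=\mu e^{-\mu}\big(2\varphi(s)+o(1)\big).$$

Since $\varphi\ge k>0$, eventually $\dot\mu>0$, and we may use $\mu$ as the time variable:

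$$\frac{ds}{d\mu}=-\frac\rho2\tanh\big(\rho(s-s^\star)\big)+o(1).$$

Fix $\delta>0$. For all large $\mu$, the distance $|s-s^\star|$ decreases at rate at least $\frac\rho4\tanh(\rho\delta)$ whenever it is at least $\delta$. It therefore enters $[0,\delta]$ and stays there. Hence $s\to s^\star$ and $\dot\mu\sim2k\mu e^{-\mu}$.

The calculation (5), with $k$ in place of $\gamma$, now gives

$$M_w^{\mathrm B}=\log t+\log\log t+\log(2k)+o(1).$$

The expansion of $M_w^{\mathrm W}$ in (a) used only $c_0+B_0e_w\ne0$. Subtracting it gives $\Delta\to\log k=\frac12\log(4r(1-r))$. Since $\Delta$ is bounded and $M^{\mathrm W}\sim\log t$, the response ratio tends to one and $a(H)=O(1/\log H)$. ∎
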